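# The Delay Region of Opportunistic Scheduling With Many Light Users

Claude

*Autonomous unpublished manuscript*

*Abstract*—A queue-aware scheduler can shorten the delay of one user at the expense of others. This paper determines, up to a vanishing error, which vectors of throughputs, powers, and average delays are attainable in a cell where every user offers at most $1/N$ packets per slot and $N$ is large. Arrivals are Bernoulli, and gains are independent across users, channels, and slots, with arbitrary known laws. Each channel serves at most one user and each user takes at most one channel per slot. Discarded packets count as lost throughput. The attainable region is approximated in both directions by a linear program, in which every user controls its own queue and draws on a fixed supply of ranks. For delays of at least $N$ slots, the relative error is $O(N^{-1/6})$, apart from a total throughput loss per channel that is exponentially small in $N^{1/6}$. The error does not depend on the numbers of users and channels or on the fading laws. It is attained by a winner-takes-all scheduler with a randomized acceptance step. For Rayleigh fading, single-packet transmissions, and a vanishing discard fraction, the optimal multiuser diversity gain is then found asymptotically. Each user's delay target enters it through a separate term, given by one universal function.

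*Index Terms*—Cross-layer design, delay priorities, multiuser diversity, opportunistic scheduling, restless bandits.

## I. INTRODUCTION

Users of a cellular system compete for the slots in which their channels are good, and a user who cannot wait must accept worse slots. Marques *et al.* [1] assign each channel to the user with the largest score, computed from that user's gain and queue, and create delay priorities through user-specific step sizes. This shows how delay can be moved between users. It leaves open which delay vectors are attainable, what they cost, and whether scores of this local kind can reach them.

Earlier results fall mainly into two groups. The first keeps the number of users fixed. Exact delay optimality is known for symmetric ON/OFF channels [2], and sharp results are available in heavy traffic [3], [4]. Cost–delay tradeoffs have been studied for large delays [5]–[7]. The second group lets the number of users grow. It includes order bounds on average delay [8], scaling laws for the delay of the worst user [9], and mean-field equilibria of scheduling auctions [10]. The standard tool for exact results with many users is Whittle's relaxation [11], which enforces the scheduling constraint only on average and is asymptotically tight under suitable conditions [12], [13]. It is not tight here. However many users there are, only a few have an exceptional gain on a given channel, so the contention for that channel remains random.

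This paper gives a relaxation that is tight when all users are light, under the model of Section II. The contributions are as follows.

1) The region of throughputs, powers, and per-user delays is characterized by a linear program, with errors that are uniform in the numbers of users and channels and in the fading laws (Proposition 1).
2) Every point of the program is approached by a winner-takes-all scheduler. No mixing or global-attractor assumption is needed. The key is a product inequality for the queues that does not deteriorate with time.
3) For Rayleigh fading and single-packet transmissions, the optimal diversity gain under heterogeneous delay targets is obtained asymptotically (Proposition 2).

Several ingredients come from other fields. The contention constraint is a Poisson form of Border's inequality for auctions [14], which also appears in online matching [15]. Its reading as a stochastic order follows [16]. Attenuating a winning probability to a prescribed value is used in [17], and simulating ideal single-arm trajectories is used in [13]. Lemma 3 is an elementary relative of the permanent inequality in [18]. The link between Gumbel noise and entropy is classical in discrete choice [19], and the single-user problem of Section V is a service-rate control problem of the type in [20].

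Section II describes the system, and Section III formulates the program. Section IV presents the scheduler and the main result. Section V treats delay priorities under Rayleigh fading, Section VI discusses overhead, and Section VII concludes. Proofs are in the appendices. Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy.

## II. MODELING PRELIMINARIES

An access point (AP) serves $M$ users over $K$ orthogonal channels. The gain $h_m^k[n]$ of user $m$ on channel $k$ in slot $n$ has an arbitrary law $P_m^k$. Gains are independent across $m$, $k$, and $n$.

At the link layer, the AP sees the current gains and the queue lengths $q_m[n]$. It gives each channel to at most one user, and at most one channel to each user. At the physical layer, a scheduled user sends $j_m[n]\le\min\{J,q_m[n]\}$ packets, with $j_m[n]\ge1$. Sending $j$ packets on channel $k$ at gain $h$ takes energy $e_m^k(h,j)\in[0,\infty]$. An unscheduled user has $j_m[n]=0$.

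After the transmissions, user $m$ receives $A_m[n]\in\{0,1\}$ packets. Arrivals have mean $a_m>0$ and are independent across users and slots, and of the gains. Flow control may refuse the new packet or remove queued ones, and both actions are called discarding. Hence

$$0\le q_m[n+1]\le q_m[n]-j_m[n]+A_m[n]. \tag{1}$$

A policy is any causal, possibly randomized rule, which may use all the statistics. Performance is measured in a steady state with finite mean queue lengths.

The *service measure* $y_m$ gives the probability per slot that user $m$ transmits with parameters $(k,h,j)$ in a given set. It determines the throughput and the power,

$$r_m=\int j\,dy_m,\qquad p_m=\int e_m^k(h,j)\,dy_m. \tag{2}$$

Let $Q_m=\mathbb E q_m$ and $d_m=Q_m/a_m$. By Little's law, $d_m$ is the mean time that an offered packet spends in the queue. The collection $(y_m,d_m)_{m=1}^M$ is called a *profile*. It is *achievable* if some policy has it in steady state.

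## III. PROBLEM FORMULATION AND DESIGN APPROACH

The goal is to describe all achievable profiles. This covers, in particular, the problem of [1] with explicit delay targets,

$$\mathrm P^*:=\sup\ \sum_m U_m(r_m)\quad\text{subject to}\quad p_m\le\check p_m,\quad d_m\le\check d_m\quad\forall m. \tag{3}$$

The approach is to describe each user separately and then add one coupling constraint per channel. A *design* for a user consists of the following, where the user index is dropped.

- Numbers $x^k(q,h,j)\ge0$, which vanish for $j>q$. They are the probabilities of sending $j\ge1$ packets on channel $k$, given the queue length $q$ and the gain $h^k=h$. It is required that
$$w^k(q,h):=\sum_j x^k(q,h,j)\le1,\qquad w(q):=\sum_k\mathbb E\,w^k(q,h^k)\le1 .$$
- A randomized discard rule, which chooses the next queue length in (1) from $(q,j,A)$.
- An invariant law $\pi$, with finite mean, of the resulting Markov chain. In state $q$, this chain sends $j$ packets with probability $\sum_k\mathbb E\,x^k(q,h^k,j)$.

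A design has the service measure $y(k,dh,j)=\sum_q\pi(q)x^k(q,h,j)P^k(dh)$ and the backlog $Q=\sum_q q\,\pi(q)$.

Next, suppose that user $m$ draws a *rank* $z_m^k\in[0,\infty]$ for channel $k$, from a law that depends on $(q_m,h_m^k)$. Rank $z$ is worth a winning probability $e^{-z}$, and $z=\infty$ means that no bid is made. With $(q_m,h_m^k)\sim\pi_m\times P_m^k$, the *rank program* asks for designs and rank laws such that

$$\mathbb E\big[e^{-z_m^k}\mid q_m=q,\ h_m^k=h\big]=w_m^k(q,h), \tag{4}$$

$$\sum_m \Pr\{z_m^k\in B\}\le |B|\qquad\text{for all } k \text{ and all Borel } B\subset[0,\infty). \tag{5}$$

Here $|B|$ is Lebesgue measure. To interpret (5), imagine that the competing ranks form a Poisson process of unit rate. Rank $z$ is then the smallest with probability $e^{-z}$.

Let $\mathcal R$ be the set of profiles of the rank program. The constraints are linear in the joint laws of each user's variables, so $\mathcal R$ is convex. The users interact only through (5).

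There is an equivalent form without ranks. Let $\nu^k$ be the measure on triples $(m,q,h)$ with mass $\pi_m(q)P_m^k(dh)$. By Lemma 2 in Appendix A, ranks satisfying (4) and (5) exist if and only if

$$\int_S w_m^k(q,h)\,d\nu^k\le 1-e^{-\nu^k(S)}\qquad\text{for all } k \text{ and all measurable } S. \tag{6}$$

## IV. OPTIMAL CROSS-LAYER ALLOCATION

From now on, $a_m\le1/N$ for every $m$, and

$$\delta:=N^{-1/6},\qquad z_0:=\log(1/\delta),\qquad \vartheta:=e^{-4\delta}.$$

### A. Slowing Down a Design

Let $\alpha(q)\in(0,1]$ satisfy $Z:=\sum_q\pi(q)/\alpha(q)<\infty$. To *slow down* a design by $\alpha$, multiply its service probabilities in state $q$ by $\alpha(q)$. When the user is not served, let it refuse the arrival and keep its queue unchanged with probability $(1-\alpha(q))/(1-\alpha(q)w(q))$. In all other cases, apply the old discard rule.

Row $q$ of the transition matrix $R$ is then replaced by row $q$ of $\alpha(q)R+(1-\alpha(q))I$. The new design therefore has invariant law $\pi/(\alpha Z)$ and service measure $y/Z$. A constant $\alpha$ leaves $\pi$ unchanged and multiplies $y$ by $\alpha$.

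### B. The Rank Scheduler

Take any feasible point of the rank program, and prepare it offline in two steps.

- P1: Replace each finite rank $z>z_0$ by $0$ with probability $e^{-z}$, and by $\infty$ otherwise. This preserves (4).
- P2: With $F(q):=\sum_k\Pr\{z^k<\infty\mid q\}$, slow down each design by $\alpha(q)=\min\{1,\delta^4/F(q)\}$. Accordingly, replace each rank by $\infty$ with probability $1-\alpha(q)$.

In this subsection, $x$, $w$, and the ranks refer to the prepared designs. The *target design* is the prepared design slowed down by the constant $\vartheta$. Define

$$F_m^k(z\mid q):=\Pr\{z_m^k\le z\mid q_m=q\},\qquad u_m^k(q):=\vartheta\sum_{l<k}\mathbb E\,w_m^l(q,h_m^l).$$

Both quantities are at most $\delta^4$ for finite $z$. Channel $k$ is *congested* in a slot if the queue lengths at the start of that slot satisfy

$$\sum_m F_m^k(z\mid q_m)>z+2\delta\quad\text{for some } z\in\{0,\delta,\dots,\lceil z_0/\delta\rceil\delta\}. \tag{7}$$

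In each slot, the channels are processed in the order $k=1,\dots,K$. A user is *free* until it has been accepted on some channel in that slot.

- S1: Every free user draws its rank for channel $k$.
- S2: Suppose that the channel is not congested. If a user $m$ has a finite rank $z$ that is strictly smaller than all the others, it is accepted with probability
$$\frac{\vartheta e^{-z}}{(1-u_m^k(q_m))\,W_m(z)},\qquad W_m(z):=\prod_{m'\ne m\ \text{free}}\big(1-F_{m'}^k(z\mid q_{m'})\big). \tag{8}$$
It then draws $j$ with probability $x_m^k(q_m,h_m^k,j)/w_m^k(q_m,h_m^k)$ and sends $j$ packets.
- S3: If the channel is congested, nobody transmits on it. Each free user with rank $z$ is accepted independently with probability $\vartheta e^{-z}/(1-u_m^k(q_m))$. It draws $j$ as in S2 and discards $j$ packets instead of sending them.
- S4: After the last channel, each user applies the discard rule of its target design. It uses the value of $j$ that it drew, or $j=0$ if it was never accepted.

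Appendix B shows that (8) is at most one, and that S3 is used very rarely.

### C. The Achievable Region

Say that a profile $(y',d')$ *approximates* $(y,d)$ if, for every $m$,

$$y_m'\le y_m, \tag{9a}$$

$$r_m'\ge(1-5\delta)\,r_m-\varepsilon_m,\qquad\text{where }\ \varepsilon_m\ge0,\ \ \sum_m\varepsilon_m\le KJe^{-1/\delta}, \tag{9b}$$

$$d_m'\le(1+2\delta)\,d_m+2\delta N. \tag{9c}$$

By (9a), no user spends more power. By (9c), any delay target of at least $N$ slots is exceeded by a factor of at most $1+4\delta$.

**Proposition 1:** *There is an absolute constant $N_0$ such that the following holds for $N\ge N_0$, for all $M$, $K$, $J$, all gain laws, and all arrival rates $a_m\le 1/N$.*

*(i) Every achievable profile is approximated by a profile in $\mathcal R$, with $\varepsilon_m=0$.*

*(ii) Every profile in $\mathcal R$ is approximated by a steady-state profile of the rank scheduler.*

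The proof is in Appendix B. The delays of different users may have entirely different orders of magnitude. They may also be much smaller than the number of users. Some lightness condition is necessary: for $M=K=J=1$, (6) caps the throughput at $1-1/e$, although the real system can exceed this.

**Corollary 1:** *In the setting of Proposition 1, let $\check d_m\ge N$. Let each $U_m$ be concave, nondecreasing, and $L$-Lipschitz, with $U_m(0)=0$. If $\mathrm P_{\mathcal R}$ is the value of (3) over $\mathcal R$, then*

$$(1-9\delta)\,\mathrm P^*\le \mathrm P_{\mathcal R},\qquad (1-9\delta)\,\mathrm P_{\mathcal R}-LKJe^{-1/\delta}\le \mathrm P^*. \tag{10}$$

*Proof:* The designs that keep all queues empty give the zero profile in $\mathcal R$. By convexity, any profile in $\mathcal R$ may thus be multiplied by $1-4\delta$. Do this after applying part (i), or before applying part (ii). In both cases, (9a) and (9c) show that the constraints of (3) hold. Now use (9b) and the inequality $U_m(\theta r)\ge\theta U_m(r)$ for $\theta\in[0,1]$. ∎

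## V. DELAY PRIORITIES UNDER RAYLEIGH FADING

Let $J=1$, and let every gain, normalized by its mean, be exponential with unit mean. Fix the load $\varrho=\sum_m a_m/K\in(0,1)$. The figure of merit is the multiuser diversity gain, which is the mean normalized gain at which packets are sent. For one channel and $M$ saturated users without delay targets, its optimum is $\sum_{i\le M}1/i=\log M+\gamma+o(1)$, where $\gamma$ is Euler's constant.

For a law $\lambda$ on $\{0,1,\dots\}$, let $\mathsf S\lambda$ be its shift by one to the right. For $D>0$, define

$$\psi(D):=\inf\Big\{\mathrm{KL}(\mathsf S\lambda\|\lambda)=\sum_{q\ge0}\lambda(q)\log\frac{\lambda(q)}{\lambda(q+1)}\ :\ \sum_q q\lambda(q)\le D\Big\}. \tag{11}$$

The function $\psi$ is convex because relative entropy is jointly convex. Moreover,

$$\max\{0,\log(1/D)\}\le\psi(D)\le\log(1+1/D). \tag{12}$$

The upper bound is attained by a geometric $\lambda$. The lower bound holds because $\mathsf S\lambda$ is supported on $\{q\ge1\}$, a set of $\lambda$-probability at most $\min\{1,D\}$.

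Given delay targets $\check d_m$, put $D_m:=a_m\check d_m$ and

$$\Gamma_m:=\frac{K}{a_m}\,e^{-\psi(D_m)},\qquad G(y):=\frac1K\sum_m\int(h-\log\Gamma_m)\,dy_m. \tag{13}$$

Thus $G$ is the delivered gain per channel, measured against a baseline of $\log\Gamma_m$ for each packet of user $m$. Finally, for $s\in(0,1)$, let

$$z_s:=-\log(1-s),\qquad c(s):=s\log s+\int_0^{z_s}e^{-z}\log(1/z)\,dz. \tag{14}$$

**Proposition 2:** *Fix $\varrho\in(0,1)$ and $\epsilon>0$. There are $\epsilon_0>0$ and $N_1$, depending only on $\varrho$ and $\epsilon$, with the following properties. Let $N\ge N_1$, and let $a_m\le1/N$ and $\check d_m\ge N$ for all $m$.*

*(i) Every policy that meets all delay targets and discards on average at most $\epsilon_0K$ packets per slot has $G\le c(\varrho)+\epsilon$.*

*(ii) A rank scheduler meets all delay targets, discards on average at most $\epsilon K$ packets per slot, and has $G\ge c(\varrho)-\epsilon$.*

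The proof is in Appendix C. In words, an optimal scheduler delivers a total gain per channel of

$$\frac1K\sum_m r_m\Big[\log\frac K{a_m}-\psi(a_m\check d_m)\Big]+c(\varrho)+o(1). \tag{15}$$

Three consequences deserve comment.

First, the costs of delay priorities add. The target of user $m$ costs $\psi(a_m\check d_m)$ per packet of that user, whatever the other targets are. The number $\Gamma_m$ acts as the user's diversity order, and (12) gives

$$\frac{K}{a_m+1/\check d_m}\le\Gamma_m\le K\min\{1/a_m,\check d_m\}.$$

As $\varrho\to1$, $c(\varrho)\to\gamma$, which recovers the constant of the saturated system.

Second, enforcing the channel constraint only on average would give the wrong answer. A user could then transmit whenever $h>\log(K/w(q))$, and the designs of Appendix C would yield $\varrho$ in place of $c(\varrho)$. However, $c(\varrho)<\varrho\log\varrho+\int_0^\varrho\log(1/z)\,dz=\varrho$.

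Third, the ranks in Appendix C order the users by the score $h_m^k+\log w_m(q_m)$. A step-size rule in the spirit of [1] makes the second term affine in the queue length. No such choice solves (11). To see this, let $v_q=\lambda(q-1)/\lambda(q)$ be the normalized service rate in state $q$, with $v_0=0$. At a minimizer, the partial derivative $\log v_{q+1}+1-v_q$ must be affine in $q\ge0$. If $\log v_q$ were affine on $q\ge1$, this would force $v_q=qv_1$, which is a contradiction.

## VI. SIGNALING AND COMPUTATIONAL OVERHEAD

Each user can compute its rank from its own gain and queue length. After P2, a user bids in a given slot with probability at most $\delta^4$. By (5) and P1, the mean number of bids per channel is at most $z_0+\delta$, regardless of $M$.

The AP needs the queue lengths to evaluate (7) and (8). It has them in the downlink, whereas in the uplink they must be reported. The rank laws are computed offline from the channel and arrival statistics. Unlike the algorithm of [1], the scheduler therefore does not learn these statistics.

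## VII. CONCLUSION

For light users with independent fading, the region of throughputs, powers, and average delays is described asymptotically by single-user designs that share a Lebesgue supply of ranks. Winner-takes-all scheduling with an acceptance step approaches every point of this region. Under Rayleigh fading with single-packet transmissions, the cost of a vector of delay priorities is a sum of values of one function.

The exponent $1/6$ has not been optimized, and the constant $N_0$ obtained here is large. The scheduler also discards a vanishing amount of traffic. Strictly lossless operation, correlated fading, and fractional sharing of a channel are not covered.

## APPENDIX A
## TWO PROPERTIES OF DESIGNS

**Lemma 1:** *Let $b,\eta>0$ and $0\le F(q)\le w(q)/b$. Slowing down a design by $\alpha=\min\{1,\eta/F\}$ gives*

$$1\le Z\le1+\frac{a}{b\eta},\qquad Q'\le Q+\frac{2a(Q+1)}{b\eta}.$$

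*Proof:* Let $\tilde q=q-j$. Invariance and (1) give $\Pr\{q\ge i\}\le\Pr\{\tilde q\ge i\}+a\Pr\{\tilde q=i-1\}$ for $i\ge1$. Equivalently,

$$\Pr\{\tilde q<i\le q\}\le a\Pr\{\tilde q=i-1\}. \tag{16}$$

Summing over $i$ yields $\mathbb Ej\le a$. Since $j\le q$, we have $\sum_{i=\tilde q+1}^q i\ge jq/2$. Multiplying (16) by $i$ and summing therefore yields $\mathbb E[jq]\le2a(Q+1)$.

It follows that $\mathbb E\,w(q)\le a$ and $\mathbb E[q\,w(q)]\le2a(Q+1)$. Both claims now follow from $1/\alpha\le1+w/(b\eta)$ and $Z\ge1$. ∎

Suppose that $a\le\delta^6$ and $b\eta\ge\delta^5$. Then Lemma 1 gives $Z\le1+\delta$, and the new delay satisfies (9c).

**Lemma 2:** *Given the designs, ranks satisfying (4) and (5) exist if and only if (6) holds.*

*Proof:* Fix $k$ and omit it. Suppose that such ranks exist. For $u\ge0$,

$$\sum_m\Pr\{(m,q_m,h_m)\in S,\ z_m\le u\}\le\min\{u,\nu(S)\}.$$

Integrating against $e^{-u}du$ gives (6).

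Conversely, assume (6). Let $X$ be the value of $w_m(q,h)$ under the probability law $\nu/M$. Let $Y=e^{-z}$, with $z$ uniform on $[0,M]$. For every real $t$,

$$M\,\mathbb E(X-t)^+=\sup_S\int_S(w-t)\,d\nu\le\sup_{0\le s\le M}\big(1-e^{-s}-ts\big)=M\,\mathbb E(Y-t)^+ .$$

Strassen's theorem [21] states that integrable variables with $\mathbb E(X-t)^+\le\mathbb E(Y-t)^+$ for all $t$ can be coupled so that $\mathbb E[Y\mid X]\ge X$.

At the point $(m,q,h)$, draw $Y$ from its conditional law given $X=w_m(q,h)$. Use the rank $-\log Y$ with probability $X/\mathbb E[Y\mid X]$, and the rank $\infty$ otherwise. This gives (4). The sum of the laws of the finite ranks is dominated by Lebesgue measure on $[0,M]$, which gives (5). ∎

## APPENDIX B
## PROOF OF PROPOSITION 1

Throughout, $\delta$ is smaller than a suitable absolute constant.

*Proof of Proposition 1.(i):* Consider any policy in steady state. Let $\pi_m$ be the law of $q_m$. Let $x_m^k(q,h,j)$ be the conditional probability that user $m$ sends $j$ packets on channel $k$, given $q_m=q$ and $h_m^k=h$. Take as discard rule the conditional law of the next queue length given $(q_m,j_m,A_m)$. The gains are independent of the queues, and $A_m$ is independent of $(q_m,j_m)$. Hence these objects form designs with the same profile as the policy.

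Fix a channel and omit its index. Call a set $S$ *thin* if each of its sections has probability $f_m(q):=P_m\{h:(m,q,h)\in S\}\le\delta$. At most one user is scheduled on the channel, and the gains are independent given the queues. For thin $S$, it follows that

$$\int_S w\,d\nu\le\mathbb E\Big[1-\prod_m\big(1-f_m(q_m)\big)\Big]\le1-\exp\Big(-\frac{\nu(S)}{1-\delta}\Big). \tag{17}$$

The last step uses $1-f\ge e^{-f/(1-\delta)}$ for $f\le\delta$, and then Jensen's inequality.

Slow down every design by $\alpha(q)=\min\{1,\delta^3/w(q)\}$, and mark the new quantities with primes. By Lemma 1, $Z_m\le1+\delta$ and (9c) holds. Moreover,

$$w'\,d\nu'\le w\,d\nu,\qquad \nu\le(1+\delta)\nu',\qquad w_m'(q)\le\delta^3 .$$

Now let $S$ be arbitrary, and put $s=\nu'(S)$. The part of $S$ on which $w_m'(q,h)\ge\delta^2$ is thin, by Markov's inequality. Apply (17) to that part, and bound the rest by $\delta^2s$. With $\kappa=(1+\delta)/(1-\delta)$, this gives

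$$\int_S w'\,d\nu'\le1-e^{-\kappa s}+\delta^2s\le\kappa(1-e^{-s})+\delta^2s .$$

If $s\le z_0$, then $\delta^2s\le\delta^2(1+s)(1-e^{-s})\le\delta(1-e^{-s})$. If $s>z_0$, use instead $\int_Sw'\,d\nu'\le1\le(1-e^{-s})/(1-\delta)$. In either case,

$$\int_S w'\,d\nu'\le(1+4\delta)(1-e^{-s}).$$

A further slowdown by the constant $1/(1+4\delta)$ makes (6) hold on every channel, without changing the backlogs. By Lemma 2, the resulting profile lies in $\mathcal R$. Each $y_m$ has been multiplied by a constant in $[1-5\delta,1]$, which proves (9a) and (9b) with $\varepsilon_m=0$. ∎

The proof of part (ii) uses the following inequality.

**Lemma 3:** *Let $X_1,\dots,X_M$ take values in $\{0,\dots,J\}$. Suppose that they are independent, or that at most one of them is nonzero. Then, for positive functions $g_m$,*

$$\mathbb E\prod_m g_m(X_m)\le\prod_m\big(\mathbb E\,g_m(X_m)^2\big)^{1/2}.$$

*Proof:* The independent case is immediate. In the other case, normalize so that $g_m(0)=1$, and put $c_m=\mathbb E\,g_m(X_m)^2-1>-1$. Split the users into two groups according to the sign of $c_m$. For either group $I$,

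$$\mathbb E\prod_{m\in I}g_m(X_m)^2=1+\sum_{m\in I}c_m\le\prod_{m\in I}(1+c_m),$$

because the $c_m$ in $I$ have a common sign. Apply the Cauchy–Schwarz inequality to the products over the two groups. ∎

*Proof of Proposition 1.(ii):* The argument has five steps.

*Step 1: Preparation.* By (5), the mass that P1 moves to rank $0$ is at most $\int_{z_0}^\infty e^{-z}dz=\delta$ per channel. After P1, all finite ranks are at most $z_0$, so $F(q)\le w(q)/\delta$. Lemma 1 thus applies to P2 with $b\eta=\delta^5$. It gives $Z_m\le1+\delta$ and (9c).

Step P2 divides the law of the finite ranks of user $m$ by $Z_m\ge1$. With $\pi_m$ now denoting the invariant law of the prepared design, it follows that

$$\sum_m\sum_q\pi_m(q)\,F_m^k(z\mid q)\le z+\delta\qquad\text{for all } z\ge 0. \tag{18}$$

The target design has the same invariant law. Its service measure is the original one multiplied by $\vartheta/Z_m\ge1-5\delta$.

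*Step 2: The scheduler is well defined.* Suppose that channel $k$ is not congested, and let $z\le z_0$. Rounding $z$ up to the grid in (7) gives $\sum_mF_m^k(z\mid q_m)\le z+3\delta$. Hence

$$(1-u_m^k(q_m))\,W_m(z)\ge\exp\Big(-\frac{z+3\delta+\delta^4}{1-\delta^4}\Big)\ge e^{-z-4\delta}.$$

So (8) is at most one. The probability in S3 is also at most one, since $\vartheta\le1-\delta^4$.

*Step 3: Each queue follows its target design exactly.* Condition on everything that happens before channel $k$ is processed. The gains on that channel are independent of this history. A free user $m$ with rank $z$ has the strictly smallest rank with probability $W_m(z)$. Under both S2 and S3, it is therefore accepted with probability $\vartheta e^{-z}/(1-u_m^k(q_m))$.

By (4) and induction on $k$, user $m$ is free at channel $k$ with probability $1-u_m^k(q_m)$, given the queue vector at the start of the slot. Given that vector, it is thus accepted on channel $k$, with gain in $dh$ and $j$ packets, with probability

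$$\vartheta\,x_m^k(q_m,h,j)\,P_m^k(dh). \tag{19}$$

Together with S4, this shows that $q_m$ moves according to its target design, whatever the other queues are.

*Step 4: The queues concentrate at all times.* Divide a slot into $K+1$ stages, one for each channel and one for S4. The state $\sigma_m$ of user $m$ consists of $q_m$ and the number of packets it has drawn so far in the slot.

In each stage, given the joint past, $\sigma_m$ moves according to a kernel $R_m$ that involves only its own state. In S2, at most one user moves. In S3 and S4, the users move independently. Lemma 3, or independence, therefore gives for bounded positive $g_m$

$$\mathbb E\Big[\prod_m g_m(\sigma_m')\ \Big|\ \text{past}\Big]\le\prod_m\big(R_mg_m^2(\sigma_m)\big)^{1/2}.$$

The right-hand side is again a product of single-user functions, so the bound can be iterated backward in time. Start the queues independently with laws $\pi_m$. By invariance of $\pi_m$, at the start of every slot,

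$$\mathbb E\prod_m g_m(q_m)\le\prod_m\Big(\sum_q\pi_m(q)\,g_m(q)^2\Big)^{1/2}. \tag{20}$$

The queue vector is a Markov chain on a countable set, and its marginals are always the $\pi_m$. The time averages of its laws are therefore tight. Any limit point is a steady state with marginals $\pi_m$ that satisfies (20). Work in this steady state from now on.

Fix $k$ and a grid point $z$ in (7). Put $\eta=\delta^4$, and let

$$T=\sum_mF_m^k(z\mid q_m),\qquad \mu=\mathbb ET\le z+\delta\le\bar\mu:=z_0+2 .$$

Each summand of $T$ lies in $[0,\eta]$. Apply (20) with $g_m=\exp\big(tF_m^k(z\mid\cdot)/(2\eta)\big)$, where $0<t\le1$. Convexity of the exponential gives

$$\mathbb E\,e^{tT/(2\eta)}\le\exp\Big(\frac{\mu(e^t-1)}{2\eta}\Big)\le\exp\Big(\frac{\mu(t+t^2)}{2\eta}\Big). \tag{21}$$

Choosing $t=\delta/(2\bar\mu)$ yields $\Pr\{T>\mu+\delta\}\le\exp(-\delta^2/(8\bar\mu\eta))$. A union bound over the grid then gives

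$$\Pr\{k\text{ is congested}\}\le\Big(\frac{z_0}\delta+2\Big)\exp\Big(-\frac1{8\bar\mu\delta^2}\Big). \tag{22}$$

*Step 5: Performance.* By Step 3, the backlogs are those of the target designs, so (9c) holds. The packets in (19) are actually sent unless the channel is congested. Hence the service measure is dominated by that of the target design, and (9a) holds. The throughput that user $m$ loses through S3 is at most

$$\varepsilon_m:=J\sum_k\mathbb E\big[F_m^k(z_0\mid q_m)\,\mathbb 1\{k\text{ is congested}\}\big].$$

Let $T$ now correspond to the last grid point, so that $T=\sum_mF_m^k(z_0\mid q_m)$. Taking $t=2\eta$ in (21) gives $\mathbb ET^2\le2\,\mathbb Ee^T\le2e^{2\bar\mu}=2e^4/\delta^2$. By (22) and the Cauchy–Schwarz inequality,

$$\mathbb E\big[T\,\mathbb 1\{k\text{ is congested}\}\big]\le e^{-1/\delta}$$

for small $\delta$. Summing over $k$ gives $\sum_m\varepsilon_m\le KJe^{-1/\delta}$. Together with Step 1, this proves (9b). ∎

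## APPENDIX C
## PROOF OF PROPOSITION 2

Here $J=1$. For a design with throughput $r>0$, let $\beta(q):=\pi(q)w(q)/r$ be the law of the queue length at a transmission. Since $\beta(0)=0$,

$$\mathrm{KL}(\beta\|\pi)\ge-\log\min\{1,Q\}. \tag{23}$$

**Lemma 4:** *For every $\epsilon>0$, there is $\zeta\in(0,1)$ with the following property. For every $D>0$, any design with $a\le\zeta$, $r\ge(1-\zeta)a$, and $Q\le(1+\zeta)D$ satisfies $\mathrm{KL}(\beta\|\pi)\ge\psi(D)-\epsilon$.*

*Proof:* Suppose not, and take counterexamples along a sequence $\zeta\to0$. After passing to a subsequence, $D\to D_\infty\in[0,\infty]$. If $D_\infty$ is $0$ or $\infty$, then (12) and (23) give a contradiction.

Otherwise, the laws $\pi$ are tight. Along a further subsequence, they converge in total variation to a law $\lambda$ with mean at most $D_\infty$. The law $\tilde\pi$ of $q-j$ is within total variation distance $a$ of $\pi$. By (16), $\beta\le\mathsf S\tilde\pi/(1-\zeta)$. Both $\beta$ and $\mathsf S\tilde\pi$ are probability laws, so $\beta\to\mathsf S\lambda$.

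Lower semicontinuity of relative entropy now gives $\liminf\mathrm{KL}(\beta\|\pi)\ge\psi(D_\infty)$. The function $\psi$ is finite and convex on $(0,\infty)$, and hence continuous. This is a contradiction. ∎

Two further facts are needed in both parts of the proof.

*Removing a small amount of service.* Suppose that $Q_m\le2D_m$ for all $m$. By (12),

$$e^{\psi(D_m)}\min\{1,2D_m\}\le3 . \tag{24}$$

A user transmits only when its queue is nonempty. Therefore

$$y_m\{h-\log\Gamma_m>t\}\le K\min\{1,2D_m\}\,e^{-t}/\Gamma_m\le3a_me^{-t}.$$

If the measures $\tilde y_m\le y_m$ have total mass at most $\omega K$, with $\omega\le1$, it follows that

$$G(\tilde y)\le\int_0^\infty\min\{\omega,3e^{-t}\}\,dt=\omega\big(1+\log(3/\omega)\big). \tag{25}$$

*Decomposing the gain.* Consider a point of the rank program with $s:=\sum_mr_m/K>0$. Put $\tau:=sKe^{-h}/w_m(q)$, so that

$$h-\log\Gamma_m=\log\frac s\tau+\log\frac{a_m}{w_m(q)}+\psi(D_m).$$

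Let $\chi$ be the image under $\tau$ of the measure $K^{-1}\sum_kw_m^k(q,h)\,d\nu^k$. It has total mass $s$. Integrating the last identity gives

$$G=\int\log\frac s\tau\,d\chi+\frac1K\sum_m r_m\Big[\log\frac{a_m}{r_m}+\psi(D_m)-\mathrm{KL}(\beta_m\|\pi_m)\Big], \tag{26}$$

where users with $r_m=0$ are omitted.

*Proof of Proposition 2.(i):* Apply Proposition 1(i) to the given policy. This produces a point of the rank program with $Q_m\le(1+4\delta)D_m$ and $0\le\varrho-s\le\epsilon_0+5\delta$. By (25), the value of $G$ falls by at most a quantity that vanishes with $\delta$. It therefore suffices to bound (26).

The variable $e^{-h}$ is uniform on $(0,1)$. Hence, for every $k$ and $u\ge 0$,

$$\nu^k\{\tau\le u\}\le\frac{u}{sK}\sum_m\sum_q\pi_m(q)w_m(q)=u .$$

By (6), $\chi([0,u])\le\min\{s,1-e^{-u}\}$. The right-hand side is the distribution function of the measure $e^{-z}dz$ on $[0,z_s]$, which also has mass $s$. Since $\log(s/\tau)$ is decreasing in $\tau$, the first term of (26) is at most $c(s)$.

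For the second term, note that $\sum_mr_m\log(a_m/r_m)\le\sum_m(a_m-r_m)=K(\varrho-s)$. Take $\zeta$ from Lemma 4 with $\epsilon/2$ in place of $\epsilon$. Let $N$ be so large that $1/N\le\zeta$ and $4\delta\le\zeta$.

Users with $r_m\ge(1-\zeta)a_m$ then have $\psi(D_m)-\mathrm{KL}(\beta_m\|\pi_m)\le\epsilon/2$. The remaining users have total arrival rate at most $K(\varrho-s)/\zeta$. For them, this difference is at most $\log3$, by (23) and (24). Thus

$$G\le c(s)+\frac\epsilon2+(\varrho-s)\Big(1+\frac{\log3}\zeta\Big).$$

The function $c$ is continuous. Choosing $\epsilon_0$ small and $N$ large completes the proof. ∎

*Proof of Proposition 2.(ii):* Fix $\zeta\in(0,1/6)$, and let $N\ge1/\zeta$. We construct each user's design separately and omit the user index.

By (12), $\psi(D/2)-\psi(D)\le\log3$. Convexity then gives $\psi((1-3\zeta)D)\le\psi(D)+6\zeta\log3$. So there is a law $\lambda$ with mean at most $(1-3\zeta)D$ and

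$$\mathrm{KL}(\mathsf S\lambda\|\lambda)\le\psi(D)+8\zeta .$$

Let $\tilde\pi$ be the convolution of $\lambda$ with the geometric law on $\{0,1,\dots\}$ of ratio $\xi:=\zeta\min\{D,1\}/2$. Its mean is at most $(1-2\zeta)D$, and $\tilde\pi(q)\ge\xi\tilde\pi(q-1)$ for $q\ge1$. Convolution commutes with $\mathsf S$, so data processing gives $\mathrm{KL}(\mathsf S\tilde\pi\|\tilde\pi)\le\psi(D)+8\zeta$. Define

$$\beta:=\mathsf S\tilde\pi,\qquad\pi:=(1-a)\tilde\pi+a\beta,\qquad w(q):=a\beta(q)/\pi(q),$$

and let the design discard nothing. Service maps $\pi$ to $\tilde\pi$, and the arrival maps $\tilde\pi$ back to $\pi$. Hence $\pi$ is invariant and $r=a$.

Since $a/\min\{D,1\}=\max\{1/\check d,a\}\le1/N$, and since relative entropy is convex,

$$Q\le(1-\zeta)D,\qquad w(q)\le\frac{a}{(1-a)\xi}\le\frac4{\zeta N},\qquad\mathrm{KL}(\beta\|\pi)\le\psi(D)+8\zeta .$$

On channel $k$, let the user take the rank $z=\varrho Ke^{-h^k}/w(q)$ if this is at most $z_\varrho$, and $z=\infty$ otherwise. Define $w^k(q,h)$ by (4).

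For large $N$, we have $w(q)z_\varrho\le\varrho K$. Given $q$, the rank then has the constant density $w(q)/(\varrho K)$ on $[0,z_\varrho]$. Consequently $\mathbb E[e^{-z}\mid q]=w(q)/K$, which agrees with the definition of $w(q)$. Summed over the users, the rank densities equal $\sum_ma_m/(\varrho K)=1$ on $[0,z_\varrho]$. So (5) holds.

For this point of the rank program, $s=\varrho$, and $\tau$ equals the rank whenever the rank is finite. The measure $\chi$ is exactly $e^{-z}dz$ on $[0,z_\varrho]$. By (26), $G\ge c(\varrho)-8\zeta$.

Now apply Proposition 1(ii). For large $N$, the resulting delays satisfy

$$d_m'\le(1+2\delta)(1-\zeta)\check d_m+2\delta N\le\check d_m .$$

The total rate of discarded packets is at most $5\delta K+Ke^{-1/\delta}\le6\delta K$. By (25), $G$ falls by at most $6\delta\big(1+\log(1/(2\delta))\big)$. Choosing $\zeta$ small and then $N$ large completes the proof. ∎
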